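# Almost Full Identification of Weak Clustered Correlations Below the Noise Level in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yang's element aggregation estimates a covariance matrix with few distinct entries by first deciding which entries are equal. Its theory requires the distinct values to be separated by much more than $\sqrt{\log p/n}$. We study how far this can be relaxed when a vanishing fraction of errors is allowed. Consider $n$ Gaussian observations whose $p\times p$ correlation matrix has at most $K$ unknown off-diagonal values, in an arbitrary unknown pattern. Let $K\ge2$ be fixed, let the values be $\Delta$-separated and of size $O(\Delta)$, and let $\Delta\to0$ and $p\to\infty$. If $p\le\Delta^{-2}$, all but $o(p^2)$ entries can be identified if and only if $n\Delta^2\to\infty$. If $p\ge\Delta^{-4(K-1)-\eta}$ for a fixed $\eta>0$, this is possible if and only if $n\Delta\to\infty$. High dimension thus lowers the critical separation from $n^{-1/2}$ to $n^{-1}$, without a sparsity, block or factor assumption. We also give finite-sample upper and lower bounds for the number of errors and for the mean squared error. The upper bounds come from a rigidity property of positive semidefinite matrices with few distinct entries.

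**Keywords:** correlation matrix; element aggregation; minimax lower bound; Hadamard product; high dimensionality

**MSC:** 62H12; 62C20; 05C50

## 1. Introduction

A large covariance matrix can be estimated from few observations only if it has some structure. The best understood structure is sparsity, for which thresholding [1,2] attains the minimax rate [3]. Motivated by stock returns, Yang [4] assumes instead that the entries take few distinct values, and averages the sample covariances that lie close together. Lemma 2 of [4] states that the categories of equal entries are identified when the gap $\Delta$ between distinct values satisfies $n\Delta^2/\log(p\vee n)\to\infty$.

A sample correlation between weakly correlated variables has standard deviation about $n^{-1/2}$. One might therefore expect that tolerating a few errors removes the logarithm and nothing more. However, the pattern of equal entries is constrained by positive semidefiniteness. The simplest case is

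$$\Sigma=I+\Delta A,$$

where $A$ is the adjacency matrix of a graph. This is a correlation matrix exactly when the least eigenvalue of $A$ is at least $-1/\Delta$. Most graphs qualify when $p$ is a small multiple of $\Delta^{-2}$, but few do when $p$ is much larger. We show that, for any fixed number of values of size $O(\Delta)$ and for $p$ above a fixed power of $1/\Delta$, this constraint reduces the sample size needed to identify most entries from order $\Delta^{-2}$ to order $\Delta^{-1}$. We also show that no further reduction is possible.

Correlations below $n^{-1/2}$ are known to be accessible in specified models. Arias-Castro, Bubeck and Lugosi [5] study the detection of an equicorrelated group of variables. Bunea, Giraud, Luo, Royer and Verzelen [6] obtain separation thresholds for variable clustering that reach $\log p/n$ for large clusters. These are the closest statistical results, and both assume a block structure. Our class imposes none. It contains, for example, line graphs and graphs of bounded degree.

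The structural ideas come from combinatorics. Applying polynomials to a Gram matrix with few distinct entries is a classical method for spherical codes [7]. Jin, Milojević, Tomon and Zhang [8] used the identity $A\circ A=A$ and density increments to prove that a graph with least eigenvalue at least $-p^{1/4-\eta}$ is close to a disjoint union of cliques. They also found large cliques in sparse graphs with a small least eigenvalue, and Bedert [9] obtained related Fourier-analytic results. Tomon [10] and Balla, Hambardzumyan and Tomon [11] found constant submatrices in Boolean matrices of bounded factorization norm.

Our problem needs a statement about the *difference* of two matrices, each with several values, with losses only polynomial in $1/\Delta$. We prove one by following the strategy of [8], with a Schatten-norm inequality in place of its eigenvalue recursion.

Section 2 defines the model and two estimators, and Section 3 states the results. Sections 4 and 5 contain conclusions and open questions. The proofs occupy Appendices A–F.

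## 2. Estimation and Implementation for the Correlation Matrix

Let $X_1,\dots,X_n$ be independent $N(0,\Sigma)$ vectors in $\mathbb R^p$, $p\ge2$, and put $\hat\Sigma=n^{-1}\sum_\ell X_\ell X_\ell^\top$. For an integer $K\ge2$ and $0<B\le1$, let $\mathcal C=\mathcal C_p(K,B)$ be the set of positive semidefinite matrices $\Sigma=(\sigma_{ij})$ such that

- every diagonal entry equals 1;
- the off-diagonal entries take at most $K$ distinct values, all in $[-B,B]$.

Neither the values nor their positions are known. No separation is assumed until Corollary 1.

For $0<\varepsilon\le1$, we count errors by

$$N_\varepsilon(\Sigma',\Sigma)=\#\{(i,j): i\ne j,\ |\sigma'_{ij}-\sigma_{ij}|\ge\varepsilon B\}.$$

This count measures the identification of categories. Suppose that in each of the two matrices the distinct off-diagonal values are at least $2\varepsilon B$ apart. Then, among the positions not counted by $N_\varepsilon$, the triangle inequality gives

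$$\sigma'_{ij}=\sigma'_{ab}\iff\sigma_{ij}=\sigma_{ab}.\tag{1}$$

### Block Aggregation and Spectral Truncation

For a matrix $M$ and index sets $S,T$, write $M(S,T)=\sum_{i\in S,j\in T}M_{ij}$. We call $S\times T$ a block. The two sets are arbitrary and may overlap. For real $k\ge1$, define

$$\|M\|_{[k]}=\max_{|S|,|T|\ge k}\frac{|M(S,T)|}{|S||T|},$$

with value zero if $k>p$. The *block aggregation estimator* is

$$\tilde\Sigma\in\arg\min_{\Sigma'\in\mathcal C}\|\hat\Sigma-\Sigma'\|_{[k]},\qquad k=\max\{1/B,\ p\,e^{-c_0\varepsilon^2nB}\},\tag{2}$$

where $c_0$ is an absolute constant fixed in Appendix C. The minimum exists because $\mathcal C$ is compact. We do not claim that (2) can be computed efficiently.

The second estimator is the rank-$r$ spectral truncation $\hat\Sigma_r$, which keeps the $r$ largest eigenvalues of $\hat\Sigma$. It needs one eigendecomposition. Turning a bound on singular values into a risk bound for truncation is a standard device; see [12].

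## 3. Theoretical Properties

Let $\|M\|_s$ be the Schatten norm, that is, the $\ell_s$ norm of the singular values, and let $\|M\|_F=\|M\|_2$. The symbol $\circ$ denotes the entrywise product. Constants $C_K$ depend only on $K$.

The first two results are deterministic.

**Lemma 1.** *Let $1<s\le2$ and $p^{1-1/s}\ge B^{-2(K-1)}$. Then every $\Sigma\in\mathcal C$ satisfies*

$$\|\Sigma\|_s\le C_K\,Bp.$$

For $s=2$ this only reflects the size of the entries. For fixed $s<2$ it implies that $\Sigma/B$ is close, in mean square, to a matrix of bounded rank. When $K=2$ and $s$ approaches 2, the dimension condition approaches $p\ge B^{-4}$, the threshold found for graphs in [8].

The next lemma shows that disagreements between two members of $\mathcal C$ cannot be both numerous and scattered.

**Lemma 2.** *There are $C_1,c_1>0$, depending only on $K$ and $\varepsilon$, with the following property. Let $\Sigma,\Sigma'\in\mathcal C$ satisfy*

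$$N_\varepsilon(\Sigma',\Sigma)=\rho p^2\ge C_1\,p\,B^{-52(K-1)}.$$

*Then there are sets $S,T$ with $|S|,|T|\ge\max\{1/B,\ c_1\rho^4p\}$ such that the average of $\Sigma-\Sigma'$ over $S\times T$ has absolute value at least $\varepsilon B/4$.*

Averages over large blocks are much less noisy than single entries. This gives the main upper bound.

**Theorem 1.** *There are an absolute constant $c>0$ and a constant $C=C(K,\varepsilon)$ such that, for all $n$, $p$ and $B$, the estimator (2) satisfies*

$$\sup_{\Sigma\in\mathcal C}\mathbb E\,N_\varepsilon(\tilde\Sigma,\Sigma)\le C\left\{p^2e^{-c\varepsilon^2nB}+p\,B^{-52(K-1)}\right\}.$$

For comparison, the usual tail bound for a single sample entry has exponent of order $\varepsilon^2nB^2$.

Terms of both kinds are necessary. For $\mathcal C'\subseteq\mathcal C$, let

$$\mathcal H_\varepsilon(\mathcal C')=\inf_{\check\Sigma}\sup_{\Sigma\in\mathcal C'}\mathbb E\,N_\varepsilon(\check\Sigma,\Sigma),$$

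where the infimum is over all estimators. Let $\mathcal C_0\subseteq\mathcal C$ consist of the matrices with off-diagonal entries in $\{0,B\}$.

**Theorem 2.** *Let $0<\varepsilon\le1/2$ and $B\le1/4$.*

*(a) If $K\ge3$, then $\mathcal H_\varepsilon(\mathcal C)\ge\frac18p(p-1)\,e^{-16\varepsilon^2nB}$.*

*(b) $\mathcal H_\varepsilon(\mathcal C_0)\ge\frac18p(p-1)\,e^{-4nB}$.*

*(c) Put $d_*=\min\{B^{-2},\ p\,e^{-10nB^2}\}$. There are absolute constants $C,c>0$ such that $\mathcal H_\varepsilon(\mathcal C_0)\ge c\,p\,d_*$ whenever $d_*\ge C$.*

**Remark 1.** Fix $K$ and $\varepsilon\le1/2$, and let $B$ be small. As $n$ grows, the minimax number of errors falls exponentially in $nB$ until it reaches a floor that is linear in $p$. Throughout the range

$$\frac{C\log p}{B}\le n\le\frac{\log(pB^2)}{10B^2},$$

it lies between constant multiples of $pB^{-2}$ and $pB^{-52(K-1)}$. A separation of the order used in [4] is needed to remove these last errors.

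We next consider the mean squared error $\mathcal R(\check\Sigma,\Sigma)=p^{-2}\,\mathbb E\|\check\Sigma-\Sigma\|_F^2$.

**Theorem 3.** *Let $nB\ge1$. Below, $c>0$ is an absolute constant.*

*(a) Let $1<s\le2$, $p^{1-1/s}\ge B^{-2(K-1)}$ and $r=\min\{p,\lceil(nB)^s\rceil\}$. Then*

$$\sup_{\Sigma\in\mathcal C}\mathcal R(\hat\Sigma_r,\Sigma)\le C_K\,\frac Bn\,(nB)^{s-1}.$$

*(b) If $K\ge3$ and $B\le1/4$, every estimator has worst-case risk at least $cB/n$ over $\mathcal C$.*

*(c) Over all correlation matrices with off-diagonal entries in $[-B,B]$, with no limit on the number of values, every estimator has worst-case risk at least $c\min\{1/n,\ B^2/\log p\}$.*

**Remark 2.** Let $K\ge3$ and $1/n\le B\le1/4$. If $\log p\ge4(K-1)\log(1/B)\log(enB)$, the choice $1-1/s=1/(2\log(enB))$ shows that the minimax risk over $\mathcal C$ has order exactly $B/n$.

Part (c) shows that weak correlations alone do not explain the gain. Take $B=n^{-1/2}$ and $p=n^a$ with fixed $a>2(K-1)$. Without a limit on the number of values, the risk is at least of order $1/(n\log n)$. With at most $K$ values, part (a) gives $O(n^{-3/2+\gamma})$, where $\gamma=(K-1)/(2(a-K+1))<1/2$.

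Finally, we return to identification. Fix $K\ge2$ and $b\ge1$. Let $\mathcal C_\Delta$ consist of the matrices in $\mathcal C_p(K,b\Delta)$ whose distinct off-diagonal values are at least $\Delta$ apart. We say that *almost full identification* is possible if some estimator with values in $\mathcal C_\Delta$ has $o(p^2)$ entries in error by $\Delta/2$ or more, in expectation and uniformly over $\mathcal C_\Delta$. By (1), such an estimator groups all the other entries correctly.

**Corollary 1.** *Let $\Delta\to0$ and $p\to\infty$, with $K$ and $b$ fixed.*

*(a) If $p\le\Delta^{-2}$, almost full identification is possible if and only if $n\Delta^2\to\infty$.*

*(b) If $p\ge\Delta^{-4(K-1)-\eta}$ for a fixed $\eta>0$, it is possible if and only if $n\Delta\to\infty$.*

In case (b), if the values are known, rounding $\hat\Sigma_r$ to the nearest value already recovers all but $o(p^2)$ entries, in polynomial time.

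## 4. Conclusions

For Gaussian correlation matrices with boundedly many $\Delta$-separated values of size $O(\Delta)$, the critical separation for identifying most entries is $n^{-1/2}$ when $p\le\Delta^{-2}$. It is $n^{-1}$ when $p\ge\Delta^{-4(K-1)-\eta}$. The improvement comes from combining the assumption of few distinct values with positive semidefiniteness.

The restriction to weak correlations cannot be dropped. For $K\ge3$, Theorem 2(a) shows that estimating most entries within $\varepsilon B$ requires at least of order $B/(\varepsilon B)^2$ observations. For constant $B$, this is the usual entrywise requirement.

## 5. Future Work

We have not determined the critical separation for $p$ between $\Delta^{-2}$ and $\Delta^{-4(K-1)}$. The exponent $52(K-1)$ in Theorem 1 has not been optimized, and our lower bound gives only the exponent 2. We also do not know whether a polynomial-time estimator attains the exponential bound of Theorem 1.

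## Appendix A. Proof of Lemma 1

We prove a weighted version for one or two matrices, which is also used in Appendix B. For a probability vector $\mu$ on $\{1,\dots,p\}$, put

$$\|M\|_{s,\mu}=\|\operatorname{diag}(\mu)^{1/2}M\operatorname{diag}(\mu)^{1/2}\|_s.$$

Let $h\in\{1,2\}$, $\Sigma_1,\dots,\Sigma_h\in\mathcal C$ and $L=h(K-1)$. For a vector $a$ of $h$ nonnegative integers, let $M_a$ have entries $\prod_{t}((\Sigma_t)_{ij}/B)^{a_t}$, with $0^0=1$. Each $M_a$ is positive semidefinite by the Schur product theorem. Let $\mathcal A=\{0,\dots,K-1\}^h$. We claim that

$$(\max_i\mu_i)^{1-1/s}\le B^{2L}\quad\Longrightarrow\quad\tau:=\max_{a\in\mathcal A}\|M_a\|_{s,\mu}\le C_K.\tag{A1}$$

Lemma 1 follows by taking $h=1$, $a=1$ and $\mu$ uniform.

**Proof.** We first show that every positive semidefinite $M$ satisfies

$$\|M\circ M\|_{s,\mu}\ge\|M\|_{s,\mu}^2.\tag{A2}$$

Write $M_{ij}=\langle v_i,v_j\rangle$ and set

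$$G_1=\sum_i\mu_iv_iv_i^\top,\qquad G_2=\sum_i\mu_i(v_i\otimes v_i)(v_i\otimes v_i)^\top.$$

Since $VV^\top$ and $V^\top V$ have the same nonzero eigenvalues, $\|G_1\|_s=\|M\|_{s,\mu}$ and $\|G_2\|_s=\|M\circ M\|_{s,\mu}$. Choose a symmetric $W$ of unit dual Schatten norm with $\operatorname{tr}(WG_1)=\|G_1\|_s$. Then $W\otimes W$ also has unit dual norm. By Jensen's inequality,

$$\|G_2\|_s\ge\operatorname{tr}((W\otimes W)G_2)=\sum_i\mu_i(v_i^\top Wv_i)^2\ge\Big(\sum_i\mu_iv_i^\top Wv_i\Big)^2=\|G_1\|_s^2.$$

This proves (A2).

Let $q_t$ be a monic polynomial of degree $K$, with all roots in $[-1,1]$, that vanishes at the off-diagonal entries of $\Sigma_t/B$. Its coefficients have $\ell_1$ norm at most $2^K$. By induction on $j$, the coefficients of the remainder of $x^j$ modulo $q_t$ have $\ell_1$ norm at most $2^{Kj}$.

Replacing a power by its remainder changes no off-diagonal entry. All the matrices $M_a$ have constant diagonal. Hence, for $a\in\mathcal A$,

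$$M_a\circ M_a=\sum_{a'\in\mathcal A}c_{aa'}M_{a'}+\kappa_aI,\qquad\sum_{a'}|c_{aa'}|\le C_K,\qquad|\kappa_a|\le C_KB^{-2L}.$$

Moreover, $\|I\|_{s,\mu}=(\sum_i\mu_i^s)^{1/s}\le(\max_i\mu_i)^{1-1/s}\le B^{2L}$. Applying (A2) to a matrix attaining $\tau$ gives $\tau^2\le C_K\tau+C_K$. This proves (A1). □

## Appendix B. Proof of Lemma 2

The *density* of a zero-one matrix $F$ on a block is $F(S,T)/(|S||T|)$. We use two auxiliary lemmas. The first passes from a sparse matrix to a moderately dense block. Its opening step, which bounds the degrees on one side only, follows an idea used in [10].

**Lemma A1.** *Let $F$ be a symmetric $p\times p$ zero-one matrix with at least $d_0p>0$ ones. Suppose that $F_{ij}=\langle u_i,v_j\rangle$, where $|u_i|\le1$, $|v_j|\le\Gamma$ and $\Gamma\ge1$. Then some block with both sides at least $d_0/(64\Gamma^2)$ has density at least $1/(256\Gamma^2)$.*

**Proof.** Choose a nonempty $V$ maximizing $d=F(V,V)/|V|$, so that $d\ge d_0$. Let $V_1$ be the set of $i\in V$ with $F(\{i\},V)>4d$, and put $R=V\setminus V_1$. Then $|V_1|\le|V|/4$, and maximality gives $F(V_1,V_1)\le d|V|/4$. By symmetry, $F(R,V)\ge3d|V|/8$.

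Let $d_j=F(R,\{j\})$ and $J=\{j\in V:d_j\ge d/8\}$. Then

$$w:=\sum_{j\in J}d_j\ge d|V|/4.$$

All sums below run over $J$. Let $f_j\in\{0,1\}^R$ be column $j$ restricted to $R$. Then $|f_j|^2=d_j$ and $f_j=Uv_j$, where $U$ has rows $u_i$, $i\in R$. Note that $\|U\|_F^2\le|V|$. Define

$$H=\sum_jf_jf_j^\top/d_j,\qquad\theta=d/(16\Gamma^2),$$

and let $Q$ project onto the eigenspaces of $H$ with eigenvalue at most $\theta$. By the Cauchy–Schwarz inequality,

$$\sum_j|Qf_j|^2=\sum_j\langle U^\top Qf_j,v_j\rangle\le\Gamma\sqrt{w\operatorname{tr}(U^\top QHQU)}\le\Gamma\sqrt{w\theta|V|}\le\frac w2.$$

Therefore $\sum_jf_j^\top Hf_j\ge\theta\sum_j|(I-Q)f_j|^2\ge\theta w/2$. With $\pi_{lj}=\langle f_l,f_j\rangle/d_l$, the left side equals $\sum_ld_l\sum_j\pi_{lj}^2$. So some $l\in J$ satisfies $\sum_j\pi_{lj}^2\ge\theta/2$.

Let $S$ be the support of $f_l$, so that $|S|\ge d/8$. The number $\pi_{lj}\in[0,1]$ is the density of column $j$ on $S$. Since $S\subseteq R$, we have $\sum_j\pi_{lj}\le4d$. Put $T=\{j\in J:\pi_{lj}\ge\theta/(16d)\}$. Columns outside $T$ contribute at most $\theta/4$ to $\sum_j\pi_{lj}^2$, so $|T|\ge\theta/4$. The block $S\times T$ has the required size and density. □

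The second lemma raises the density almost to one. It corresponds to the density increments in [8].

**Lemma A2.** *Let $\Lambda\ge1$ and $0<\xi<1$. There is $c_2=c_2(\Lambda,\xi)\in(0,1]$ with the following property. Let $F$ be a zero-one matrix whose submatrices satisfy*

$$\|F_{S\times T}\|_{8/7}\le\Lambda\sqrt{|S||T|}\quad\text{whenever }|S|,|T|\ge m.\tag{A3}$$

*Suppose that $S_0\times T_0$ has density at least $\rho_0>0$, and that $m_0:=\rho_0^4\min\{|S_0|,|T_0|\}\ge m$. Then some block with both sides at least $c_2m_0$ has density at least $1-\xi$.*

**Proof.** *Step 1: constant density.* Choose nonempty $S\subseteq S_0$ and $T\subseteq T_0$ maximizing the product of the density and $(|S||T|)^{1/4}$. Let $\delta$ be the density of this block. Since $\delta\le1$, we have $|S||T|\ge\rho_0^4|S_0||T_0|$. Hence $|S|,|T|\ge m_0\ge m$.

Give $S$ and $T$ their uniform probability measures, and regard $F$ as an integral operator between the corresponding $L^2$ spaces. Its singular values $\lambda_1\ge\lambda_2\ge\cdots$ are those of $F_{S\times T}/\sqrt{|S||T|}$. Thus

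$$\sum_t\lambda_t^2=\delta,\qquad\sum_t\lambda_t^{8/7}\le\Lambda^{8/7}.$$

For $S'\subseteq S$ and $T'\subseteq T$ of measures $x$ and $y$, maximality gives

$$\mathbb E\big[F_{ij}\,1_{S'}(i)\,1_{T'}(j)\big]\le\delta\,(xy)^{3/4}.\tag{A4}$$

A nonnegative function $f$ with $\mathbb Ef^2=1$ satisfies

$$\int_0^\infty\Pr(f>t)^{3/4}\,dt\le1+\int_1^\infty t^{-3/2}\,dt=3.$$

The norm of a nonnegative kernel is attained at nonnegative functions. Integrating (A4) over their level sets therefore gives $\lambda_1\le9\delta$.

Let $x_i$ and $y_j$ be the densities of row $i$ and column $j$ within the block. The functions $x$ and $y$ are the images of the constant 1 under the operator and its adjoint, so their $L^2$ norms are at most $\lambda_1$. By Jensen's inequality, $x^{3/4}$ and $y^{3/4}$ have $L^2$ norms at most $\lambda_1^{3/4}$. Applying (A4) to the supports of column $j$ and row $i$, we obtain

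$$\sum_t\lambda_t^4=\mathbb E\big[F_{ij}F_{i'j}F_{ij'}F_{i'j'}\big]\le\delta\,\mathbb E\big[F_{ij}x_i^{3/4}y_j^{3/4}\big]\le\delta\lambda_1^{5/2}\le3^5\delta^{7/2}.$$

Since $2=\frac7{10}\cdot\frac87+\frac3{10}\cdot4$, Hölder's inequality yields

$$\delta\le\Lambda^{4/5}\big(3^5\delta^{7/2}\big)^{3/10}=3^{3/2}\Lambda^{4/5}\delta^{21/20}.$$

Hence $\delta\ge\delta_0:=3^{-30}\Lambda^{-16}$.

*Step 2: density near one.* Put $\alpha=(\xi\delta_0/18)^{1/2}$. Choose an integer $r$, depending only on $\Lambda$ and $\xi$, with $\Lambda^2r^{-3/4}\le\delta_0\alpha^2/4$. Since $\lambda_{r+1}\le\Lambda r^{-7/8}$,

$$\sum_{t>r}\lambda_t^2\le\Lambda^2r^{-3/4}\le\delta_0\alpha^2/4.$$

View the rows $F_i$ as elements of $L^2(T)$, and let $\Pi$ project onto the first $r$ right singular functions. The last display bounds the average of $\|F_i-\Pi F_i\|^2$. So at most a fraction $\delta_0/4$ of the rows have $\|F_i-\Pi F_i\|>\alpha$. At least a fraction $\delta_0/2$ have $x_i\ge\delta_0/2$. Thus at least a fraction $\delta_0/4$ satisfy both $x_i\ge\delta_0/2$ and $\|F_i-\Pi F_i\|\le\alpha$.

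The unit ball of the range of $\Pi$ can be partitioned into at most $(1+4/\alpha)^r$ sets of diameter at most $\alpha$. Among the rows just selected, there is therefore a set $S'$ with

$$|S'|\ge\tfrac14\delta_0(1+4/\alpha)^{-r}|S|$$

whose rows are pairwise within $3\alpha$ in $L^2(T)$. Let $T'$ be the support of one of them, so that $|T'|\ge\delta_0|T|/2$. Every row in $S'$ has at most $9\alpha^2|T|\le\xi|T'|$ zeros in $T'$. The block $S'\times T'$ is as required. □

**Proof of Lemma 2.** Constants in this proof depend only on $K$ and $\varepsilon$. Put $D=(\Sigma-\Sigma')/B$. Its diagonal is zero, and its off-diagonal entries form a set $Z\subset[-2,2]$ with $|Z|\le K^2$. After exchanging the two matrices if necessary, at least $\rho p^2/2$ entries satisfy $D_{ij}\ge\varepsilon$.

Split $(\varepsilon/2,\varepsilon)$ into $K^2+1$ open intervals of equal length. One of them, say $(t_-,t_+)$, avoids $Z$. Define

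$$F_{ij}=1\{D_{ij}\ge t_+\}.$$

This matrix is symmetric, has zero diagonal, and has at least $\rho p^2/2$ ones.

Take a smooth function $g$ that equals 0 on $(-\infty,t_-]$ and 1 on $[t_+,\infty)$, with derivatives up to order $K^2$ bounded by a constant. Its divided differences of order $j$ are bounded by $\sup|g^{(j)}|/j!$, however close the nodes are. Newton interpolation on $Z$ therefore gives a polynomial $P$ of degree less than $K^2$, with bounded coefficients, such that $F_{ij}=P(D_{ij})$ for $i\ne j$.

Use the notation of Appendix A with $h=2$, $\Sigma_1=\Sigma$, $\Sigma_2=\Sigma'$ and $L=2(K-1)$. Expanding $P(x-y)$ and reducing modulo $q_1(x)$ and $q_2(y)$ gives

$$F=\sum_{a\in\mathcal A}c_aM_a+\kappa I,\qquad\sum_a|c_a|\le C,\qquad|\kappa|\le CB^{-L}.\tag{A5}$$

This representation supplies the hypotheses of both auxiliary lemmas.

First, grouping the terms of (A5) by sign gives $F_{ij}=\langle x_i,x_j\rangle-\langle y_i,y_j\rangle$, with $|x_i|^2+|y_i|^2\le\Gamma:=CB^{-L}$ and $\Gamma\ge1$. Lemma A1 applies with $u_i=\Gamma^{-1/2}(x_i,y_i)$ and $v_j=\Gamma^{1/2}(x_j,-y_j)$.

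Second, put $m=B^{-16L}\ge1/B$ and let $|S|,|T|\ge m$. Let $\mu$ be the average of the uniform distributions on $S$ and $T$. Then $(\max_i\mu_i)^{1/8}\le B^{2L}$, so (A1) and (A5) give $\|F\|_{8/7,\mu}\le C$. We have $\mu_i\ge1/(2|S|)$ on $S$ and $\mu_j\ge1/(2|T|)$ on $T$. Thus $F_{S\times T}/(2\sqrt{|S||T|})$, padded with zeros, is obtained from the weighted matrix by multiplying on each side by a diagonal contraction. This proves (A3) with a constant $\Lambda$.

Take $\xi=\varepsilon/10$, let $c_2$ be the constant of Lemma A2, and put $c_1=c_2/16$. There are two cases.

- If $c_1\rho^4p\ge m$, apply Lemma A2 to the whole matrix with $\rho_0=\rho/2$. The resulting block has sides at least $c_1\rho^4p$.
- Otherwise, apply Lemma A1 with $d_0=\rho p/2\ge\frac12C_1B^{-26L}$. With $\rho_0=1/(256\Gamma^2)$, the resulting block has $m_0\ge d_0/(2^{38}\Gamma^{10})$. This is at least $m/c_2$ if $C_1$ is large enough. Lemma A2 then gives a block with sides at least $m$.

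In both cases the sides are at least $\max\{1/B,c_1\rho^4p\}$, and the density of $F$ is at least $1-\xi$. The average of $D$ on this block is at least $(1-\xi)\varepsilon/2-2\xi\ge\varepsilon/4$. □

## Appendix C. Proof of Theorem 1

**Proof.** Write $|u|_M=(u^\top Mu)^{1/2}$. We use the matrix deviation inequality of [13], applied to a standard Gaussian matrix and the set $\Sigma^{1/2}\mathcal U$. It gives an absolute constant $C_0$ such that, for every bounded $\mathcal U\subset\mathbb R^p$ and $t\ge0$, with probability at least $1-2e^{-t^2}$,

$$\sup_{u\in\mathcal U}\big||u|_{\hat\Sigma}-|u|_\Sigma\big|\le\frac{C_0}{\sqrt n}\Big(\mathbb E\sup_{u\in\mathcal U}|u^\top X_1|+t\sup_{u\in\mathcal U}|u|_\Sigma\Big).\tag{A6}$$

Set $c_0=(210C_0)^{-2}$ and $x=c_0\varepsilon^2nB$. If $x<1$ or $p<1/B$, the theorem follows from $N_\varepsilon\le p^2$. We may therefore assume that $x\ge1$ and $k\le p$.

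Let $u_S=1_S/|S|$ and $\mathcal U=\{u_S\pm u_T:|S|,|T|\ge k\}$. Since $|u_S|_\Sigma^2\le B+1/|S|\le2B$, every $u\in\mathcal U$ has $|u|_\Sigma\le3\sqrt B$. For $z>0$, convexity gives

$$\mathbb E\max_{|S|\ge k}e^{z|u_S^\top X_1|}\le\frac1k\sum_{i=1}^p\mathbb Ee^{z|X_{1i}|}\le\frac{2p}k\,e^{z^2/2}.$$

By Jensen's inequality and optimization over $z$,

$$\mathbb E\max_{|S|\ge k}|u_S^\top X_1|\le\sqrt{2\log(2p/k)}\le2\sqrt x.$$

Apply (A6) with $t=\sqrt x$. With probability at least $1-2e^{-x}$, its left side is at most $7C_0\sqrt{x/n}=\varepsilon\sqrt B/30$. On this event, $|u^\top(\hat\Sigma-\Sigma)u|\le7\varepsilon B/30$ for all $u\in\mathcal U$. Polarization gives $\|\hat\Sigma-\Sigma\|_{[k]}\le7\varepsilon B/60$. By (2),

$$\|\tilde\Sigma-\Sigma\|_{[k]}\le2\|\hat\Sigma-\Sigma\|_{[k]}<\varepsilon B/4.$$

Write $N_\varepsilon(\tilde\Sigma,\Sigma)=\rho p^2$. By Lemma 2, either $\rho p^2<C_1pB^{-52(K-1)}$ or $\max\{1/B,c_1\rho^4p\}<k$. The second alternative implies $\rho<c_1^{-1/4}e^{-x/4}$. The exceptional event contributes at most $2p^2e^{-x}$ to the expectation. The theorem follows with $c=c_0/4$. □

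## Appendix D. Proof of Theorem 2

We use two standard facts. The average error probability of any test between laws $P$ and $Q$ is at least $\frac14e^{-\mathrm{KL}(P\|Q)}$ (the Bretagnolle–Huber inequality; see [14], Chapter 2). Also, bounding the divergence by its symmetrization gives

$$\mathrm{KL}\big(N(0,M)\,\|\,N(0,M')\big)\le\tfrac12\operatorname{tr}\big((M-M')(M'^{-1}-M^{-1})\big)\le\frac{\|M-M'\|_F^2}{2\lambda_{\min}(M)\lambda_{\min}(M')}.\tag{A7}$$

**Proof of (a) and (b).** Draw $\theta_1,\dots,\theta_p$ independently and uniformly from $\{\sqrt B,(1-2\varepsilon)\sqrt B\}$. Generate each observation by

$$x_i=\theta_iz+(1-\theta_i^2)^{1/2}\zeta_i,$$

where $z,\zeta_1,\dots,\zeta_p$ are independent standard normal variables. Then $\sigma_{ij}=\theta_i\theta_j$ takes at most three values, all in $[0,B]$.

Fix $i\ne j$, and condition on all the loadings except $\theta_i$. With probability $1/2$ we have $\theta_j=\sqrt B$, and then the two possible values of $\sigma_{ij}$ differ by $2\varepsilon B$. Revealing $z$ can only increase the divergence between the two laws of the data. Once $z$ is revealed, only the pair $(z,x_i)$ is informative. Its covariance matrix has least eigenvalue at least $1/2$. By (A7), the divergence for $n$ observations is at most

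$$4n(2\varepsilon\sqrt B)^2=16\varepsilon^2nB.$$

Any estimator therefore errs at $(i,j)$ by at least $\varepsilon B$ with probability at least $\frac18e^{-16\varepsilon^2nB}$. Summing over pairs proves (a). For $\varepsilon=1/2$, the construction lies in $\mathcal C_0$. Since $N_\varepsilon\ge N_{1/2}$, this proves (b). □

**Proof of (c).** Put $d=c_3d_*$ and $q=d/p$, where $c_3\le1/2$ is an absolute constant chosen below. Then

$$q\le\tfrac12,\qquad nB^2\le\tfrac1{10}\log(1/q).\tag{A8}$$

Let $A$ be the adjacency matrix of an Erdős–Rényi graph with edge probability $q$. Form $A'$ by deleting all edges at vertices of degree greater than $2d$.

Theorem 2.1 of [15] implies the following, outside an event of probability at most $1/p$: if there are at most $10p/d$ such vertices, then $\|A'-\mathbb EA\|_{\mathrm{op}}\le C\sqrt d$. By the Chernoff and Markov inequalities, there are more than $10p/d$ such vertices with probability at most $de^{-d/3}$.

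We have $\lambda_{\min}(\mathbb EA)=-q$ and $d\le c_3B^{-2}$. So for small enough $c_3$ and $d\ge1$,

$$\lambda_{\min}(A')\ge-1/(2B)$$

except with probability at most $\beta:=1/p+de^{-d/3}$. Whenever this inequality fails, redefine $A'=0$. Then $\Sigma=I+BA'$ always belongs to $\mathcal C_0$ and has least eigenvalue at least $1/2$.

Put $\nu=\binom p2$. Given that an edge is present, Chebyshev's inequality bounds by $2d/(d-1)^2$ the probability that one of its endpoints has degree greater than $2d$. The number of edges has second moment at most $2(q\nu)^2$ for large $d$. By the Cauchy–Schwarz inequality, the expected number of edges of $A$ missing from $A'$ is at most

$$q\nu\Big(\frac{2d}{(d-1)^2}+\sqrt{2\beta}\Big)\le\frac{q\nu}8,\tag{A9}$$

provided that $d_*$ exceeds an absolute constant. Here we used $p\ge2d$.

Let $\mathbf X$ denote the data. By (A7) and (A8), the mutual information satisfies

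$$I(A;\mathbf X)\le n\,\mathbb E\,\mathrm{KL}\big(N(0,\Sigma)\,\|\,N(0,I)\big)\le2nB^2q\nu\le\tfrac15q\nu\log(1/q).\tag{A10}$$

Given an estimator $\check\Sigma$, put $\check A_{ij}=1\{\check\sigma_{ij}>B/2\}$. Let $\bar e$ be the average of $\Pr(\check A_{ij}\ne A_{ij})$ over $i<j$, and let $h_2$ be the binary entropy function. Fano's inequality for each edge and concavity give $I(A;\mathbf X)\ge\nu(h_2(q)-h_2(\bar e))$. If $\bar e\le q/4$, then

$$h_2(q)-h_2(\bar e)\ge h_2(q/2)-h_2(q/4)\ge\tfrac q4h_2'(q/2)\ge\tfrac q4\log(1/q),$$

which contradicts (A10). Hence $\bar e>q/4$.

By (A9), the expected number of pairs $i<j$ with $\check A_{ij}\ne A'_{ij}$ is at least $q\nu/8=d(p-1)/16$. At each of these pairs, $|\check\sigma_{ij}-\sigma_{ij}|\ge B/2\ge\varepsilon B$. □

## Appendix E. Proof of Theorem 3

**Proof of (a).** Let $E=\hat\Sigma-\Sigma$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$, extended by zeros. Let $\Sigma_r$ be its rank-$r$ truncation. Let $P$ project onto the sum of the ranges of $\Sigma_r$ and $\hat\Sigma_r$, which has dimension at most $2r$. Since $\|\hat\Sigma_r-\hat\Sigma\|_F\le\|\Sigma_r-\hat\Sigma\|_F$,

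$$\|\hat\Sigma_r-\Sigma\|_F^2-\|\Sigma_r-\Sigma\|_F^2\le2\langle E,\hat\Sigma_r-\Sigma_r\rangle\le2\|PEP\|_F\|\hat\Sigma_r-\Sigma_r\|_F.$$

The triangle inequality then gives $\|\hat\Sigma_r-\Sigma\|_F\le\|\Sigma_r-\Sigma\|_F+2\|PEP\|_F$.

Put $\omega=\sup_{|u|=1}\big||u|_{\hat\Sigma}-|u|_\Sigma\big|$. Since $\operatorname{tr}\Sigma=p$, applying (A6) to the unit sphere gives $\mathbb E\omega^4\le Cp^2/n^2$. Take an orthonormal basis $(u_t)$ of the range of $P$ that diagonalizes $PEP$. Then

$$\|PEP\|_F^2=\sum_t(u_t^\top Eu_t)^2\le\sum_t\omega^2(2|u_t|_\Sigma+\omega)^2\le8\omega^2\sum_{t\le2r}\lambda_t+4r\omega^4.$$

Lemma 1 gives

$$\sum_{t\le2r}\lambda_t\le C_Kr^{1-1/s}Bp,\qquad\sum_{t>r}\lambda_t^2\le C_Kr^{1-2/s}B^2p^2.$$

Consequently,

$$\mathcal R(\hat\Sigma_r,\Sigma)\le C_K\Big(B^2r^{1-2/s}\,1\{r<p\}+\frac{Br^{1-1/s}}n+\frac r{n^2}\Big).$$

We have $r\le2(nB)^s$, and $r\ge(nB)^s$ when $r<p$. Each term in parentheses is therefore at most $2(B/n)(nB)^{s-1}$. □

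**Proof of (b).** Use $\|\check\Sigma-\Sigma\|_F^2\ge\varepsilon^2B^2N_\varepsilon(\check\Sigma,\Sigma)$ and Theorem 2(a) with $\varepsilon=1/(2\sqrt{nB})$. □

**Proof of (c).** Let $d=\lceil\max\{n,C_4B^{-2}\log p\}\rceil$, where $C_4$ is a large absolute constant. Draw $w_1,\dots,w_p$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. Generate each observation by $x_i=(\langle w_i,z\rangle+\zeta_i)/\sqrt2$, where $z\in\mathbb R^d$ and the $\zeta_i$ are independent and standard normal. Then $\sigma_{ij}=\langle w_i,w_j\rangle/2$.

Fix $i\ne j$. Reveal all the $w_l$ with $l\ne i$, and the $n$ copies of $z$. The posterior law of $w_i$ then depends only on the $n$ copies of $(z,x_i)$, which we denote by $\mathcal F$. The vector $w_j$ is independent of $(w_i,\mathcal F)$ and has covariance $I/d$. So the Bayes risk for $\sigma_{ij}$ is at least

$$\frac1{4d}\sum_{a=1}^d\mathbb E\operatorname{Var}(w_{ia}\mid\mathcal F).$$

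If the other coordinates of $w_i$ are also revealed, the divergence between the two signs of $w_{ia}$ is $2n/d\le2$. The testing inequality of Appendix D gives $\mathbb E\operatorname{Var}(w_{ia}\mid\mathcal F)\ge e^{-2}/(4d)$. The Bayes risk for $\sigma_{ij}$ is thus at least $1/(120d)$.

It remains to restrict the prior to the stated class. By Hoeffding's inequality, the event $\mathcal B=\{\max_{i\ne j}|\sigma_{ij}|>B\}$ has probability at most $p^2e^{-2dB^2}\le e^{-dB^2}$. We may assume that $|\check\sigma_{ij}|\le B$, since clipping does not increase the risk on the class. Also, $\mathbb E\sigma_{ij}^4\le3/(16d^2)\le B^4$. For large $C_4$, the Cauchy–Schwarz inequality gives

$$\mathbb E\big[(\check\sigma_{ij}-\sigma_{ij})^21_{\mathcal B}\big]\le4B^2e^{-dB^2/2}\le\frac1{240d}.$$

Hence the worst-case risk over the class is at least $(p-1)/(240pd)$. □

## Appendix F. Proof of Corollary 1

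**Proof.** The class $\mathcal C_\Delta$ contains every correlation matrix with off-diagonal entries in $\{0,\Delta\}$. For necessity, we apply Theorem 2 with $B=\Delta$ and $\varepsilon=1/2$. If $n\Delta$ is bounded along a subsequence, Theorem 2(b) gives a constant fraction of errors along it. If $p\le\Delta^{-2}$ and $n\Delta^2$ is bounded along a subsequence, then $d_*$ is of order $p$ along it, and Theorem 2(c) gives the same conclusion.

For sufficiency, it is enough to find an estimator with worst-case mean squared error $o(\Delta^2)$. Replacing it by a nearest point of the compact set $\mathcal C_\Delta$ at most doubles its Frobenius error. Markov's inequality then gives $o(p^2)$ expected errors of size $\Delta/2$ or more.

In case (a), $\hat\Sigma$ has mean squared error at most $2/n=o(\Delta^2)$.

In case (b), define $s\in(1,2)$ by

$$1-\frac1s=\frac{2(K-1)}{4(K-1)+\eta}.$$

With $B=b\Delta$, we have $p^{1-1/s}\ge\Delta^{-2(K-1)}\ge B^{-2(K-1)}$. Theorem 3(a) bounds the mean squared error of $\hat\Sigma_r$ by $C_KB^2(nB)^{s-2}$. This is $o(\Delta^2)$ when $n\Delta\to\infty$. □
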